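\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Exact rates of redundancy growth in deep random tanh networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Covariances between neurons can decay along a deep random network, and this decay has been read as support for the redundancy reduction hypothesis. We ask what happens to the redundancy itself, defined as the total correlation of the neural activity. We consider noiseless tanh networks of equal width, with independent Gaussian weights and biases of positive variance and a well-conditioned Gaussian input. In the large-width limit, every layer adds at least half a nat of redundancy per neuron, although any fixed number of neurons become independent. At any fixed width, the entropy of $k$ neurons divided by the depth converges to the sum of the $k$ largest Lyapunov exponents or to zero, whichever is smaller. We also prove an explicit version of this law when depth and width diverge at any relative speed. In that limit and in the ordered phase, every group containing a fixed positive fraction of the layer gains redundancy linearly in depth. In the chaotic phase, the redundancy per neuron of such a group grows linearly above an explicit fraction and stays bounded below it.
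\end{abstract}

\maketitle

\textit{Introduction.}---According to Barlow's hypothesis, a sensory pathway recodes its input so that successive stages are less and less redundant~\cite{Barlow}. The standard measure of redundancy is the total correlation~\cite{Watanabe}, which is the sum of the entropies of the individual neurons minus their joint entropy. It vanishes exactly when the neurons are independent, and it does not depend on the scale on which each activity is measured. Deep networks with random weights are among the simplest hierarchies in which the hypothesis can be examined analytically.

Huang~\cite{Huang} followed the covariance matrix through such a network by a mean-field recursion. He found that the dimensionality falls with depth and that the mean squared covariance between neurons can fall as well, and he interpreted the second effect as redundancy reduction. Networks with correlated synapses were later discussed in the same terms~\cite{ZhouHuang}. However, covariances shrink whenever variances do, and weak pairwise correlations are compatible with strong collective dependence~\cite{Schneidman}. Does this network reduce the redundancy, and how many neurons must be observed together to see it?

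Earlier results do not settle the question. The entropy of a whole layer follows from a change of variables when the network is invertible~\cite{Bell,Ruelle96}, and it has been computed at fixed depth for wide noisy networks~\cite{Gabrie}. Redundancy also involves the entropies of parts of the layer, for which there is no change-of-variables formula. For unstable \emph{linear} Hamiltonian dynamics, the entropy of a generic subsystem grows at a rate given by the leading Lyapunov exponents~\cite{Bianchi}. For sufficiently random diffeomorphisms, the limiting measure has the Kaplan--Yorke dimension~\cite{KY,LY}, but that theorem concerns infinite time and a fixed number of degrees of freedom. Lyapunov exponents have also been used to study the rank of deep Jacobians~\cite{Feng} and chaos in recurrent networks~\cite{Engelken,Clark}. Here, we use them to determine the entropy of every group of neurons, to leading order in depth, in Huang's noiseless tanh network with Gaussian weights, biases and input.

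The answer has three parts. (i) At fixed depth and large width, each layer increases the redundancy by at least half a nat per neuron. (ii) At every fixed width, the redundancy of every group has an exact rate per layer, given by the Lyapunov spectrum. (iii) When depth and width both diverge, this rate has an explicit limit that does not depend on their ratio. All three statements are proved for the network itself, without a Gaussian closure of the activity statistics.

\textit{Redundancy of a deterministic deep network.}---Each layer has $N$ neurons, and
\begin{equation}
 z^l=W^lh^{l-1}+b^l,\qquad h^l_i=\phi(z^l_i),\qquad \phi=\tanh .
\end{equation}
All weights and biases are independent, with laws $\cN(0,g/N)$ and $\cN(0,\sigma_b)$, where $g>0$ and $\sigma_b>0$. The input $h^0=v$ is a centered Gaussian vector. Its covariance matrix has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$, with $\kappa$ independent of $N$. A typical covariance from the input ensemble of Ref.~\cite{Huang} has this property when its parameter $\rho$ is fixed below $\sqrt3/2$. These assumptions hold throughout the paper.

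We write $\langle\cdot\rangle$ for the average over inputs in a given network, and $\E$ for the average over all randomness. Convergence in mean is $L^1$ convergence under $\E$. For a nonempty group $S$ of neurons, let $H^l_S$ be the differential entropy of $(h^l_i)_{i\in S}$ in a given network. The redundancy of the group is
\begin{equation}
 R^l_S=\sum_{i\in S}H^l_{\{i\}}-H^l_S\ \ge 0 .
\end{equation}
We omit $S$ when it is the whole layer. The covariance matrix of $h^l$ is $C^l$, and the proxy for redundancy in Ref.~\cite{Huang} is $\Sigma^l=\frac{2}{N(N-1)}\sum_{i<j}(C^l_{ij})^2$.

We first keep the depth fixed. Let $Z$ be a standard normal variable. The mean square $q_l$ of a pre-activation and its variance $\Delta_l$ across inputs obey the usual recursion~\cite{Poole}:
\begin{equation}\label{rec}
 q_{l+1}=\sigma_b+g\,\E\,\phi(\sqrt{q_l}Z)^2,\qquad
 \Delta_{l+1}=g\,\E_\mu \mathrm{Var}_Z\,\phi(\mu+\sqrt{\Delta_l}Z),
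\end{equation}
where $\mu\sim\cN(0,q_l-\Delta_l)$, $q_1=\sigma_b+g$ and $\Delta_1=g$. Put $Y_l=g\phi'(\sqrt{q_l}Z)^2$.

\begin{theorem}\label{th1}
Fix $l\ge0$ and let $N\to\infty$. Then $R^{l+1}_S\to0$ in mean for every fixed finite $S$, whereas
\begin{equation}\label{incr}
 \frac{R^{l+1}-R^l}{N}\to\frac12+\nu_l\quad\text{in mean.}
\end{equation}
Here $\nu_0=0$, and $\nu_l=\frac12\ln(\Delta_{l+1}/\Delta_l)-\frac12\E\ln Y_l>0$ for $l\ge1$.
\end{theorem}

The proof is in appendix~\ref{appA}. The term $1/2$ comes from the weights: a Gaussian matrix that preserves the variance of each neuron contracts volumes by a factor of about $e^{-N/2}$. The term $\nu_l$ comes from the transfer function, which makes the activities non-Gaussian and their variances unequal. The next layer mixes them into Gaussian variables of equal variance, and the missing entropy reappears as dependence.

\textit{A deep network of finite width.}---We next fix $N$ and increase the depth. The Jacobian of layer $l$ is $J^l=\mathrm{diag}(\phi'(z^l))W^l$. Let $\gamma_1\ge\dots\ge\gamma_N$ be the Lyapunov exponents of $J^l\cdots J^1$, which are the deterministic exponential growth rates of its singular values (appendix~\ref{appB}). Put $\Lambda_k=\gamma_1+\dots+\gamma_k$.

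\begin{theorem}\label{th2}
Fix $N$ and a group $S$ of $k$ neurons. As $l\to\infty$, in mean,
\begin{equation}\label{law}
 \frac{H^l_S}{l}\to\min\{0,\Lambda_k\},\qquad
 \frac{R^l_S}{l}\to k\min\{0,\gamma_1\}-\min\{0,\Lambda_k\}.
\end{equation}
If $\Lambda_k>0$, then $\sup_l\E R^l_S<\infty$.
\end{theorem}

The two terms in the minimum have a simple interpretation. The network multiplies the $k$-dimensional volume of the shadow of a small input region by about $e^{l\Lambda_k}$. If this factor is small, the group loses the corresponding entropy. If it is large, the shadows must overlap, because activities are bounded. The main difficulty is to show that overlaps cause no greater loss than boundedness forces. Appendices~\ref{appC} and~\ref{appD} prove the matching upper and lower bounds.

Equation~(\ref{law}) also gives the mutual information between one neuron and $k-1\ge1$ others. When $\gamma_1\le0$, it grows at the rate $\gamma_1-\gamma_k$. When $\gamma_1>0$, the rate is zero as long as $\Lambda_k\ge0$, and it equals $|\gamma_k|$ once $\Lambda_{k-1}\le0$. The change occurs at the Kaplan--Yorke dimension, as the theorem of Ref.~\cite{LY} would suggest.

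\textit{A deep and wide network.}---We finally let both sizes grow. The sequence $q_l$ converges to a unique fixed point $q_*$. Put
\begin{equation}
 Y=g\phi'(\sqrt{q_*}Z)^2,\qquad \chi=\E Y .
\end{equation}
A wide network is called ordered if $\chi<1$ and chaotic if $\chi>1$~\cite{Poole}; see Ref.~\cite{Caesar} for the shift of this boundary at finite width. For $0\le x\le1$, define
\begin{equation}\label{Phi}
 \Phi(x)=\frac12\Big[x\ln x-x+\inf_{t>0}\big\{\E\ln(1+tY)-x\ln t\big\}\Big].
\end{equation}
This function is continuous and strictly concave, with $\Phi(0)=0$, $\Phi'(0)=\frac12\ln\chi$ and $\Phi(1)=\frac12(\E\ln Y-1)<0$ (appendix~\ref{appB}). Its derivative is the limiting Lyapunov spectrum familiar from Newman's theory of isotropic matrix products~\cite{Newman}.

\begin{theorem}\label{th3}
Let $N\to\infty$ and $l\to\infty$ at any relative speed, with $|S|/N\to x\in[0,1]$. Then, in mean,
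\begin{equation}\label{wide}
 \frac{H^l_S}{Nl}\to\min\{0,\Phi(x)\},\qquad
 \frac{H^l_{\{1\}}}{l}\to\min\{0,\tfrac12\ln\chi\},
\end{equation}
and consequently
\begin{equation}\label{profile}
 \frac{R^l_S}{Nl}\to r(x)=x\min\{0,\tfrac12\ln\chi\}-\min\{0,\Phi(x)\}.
\end{equation}
If $\Phi(x)>0$, then $\E R^l_S/N$ stays bounded. For the whole layer,
\begin{equation}\label{whole}
 r(1)=\frac12+\frac12\big[\min\{0,\ln\chi\}-\E\ln Y\big]>\frac12 .
\end{equation}
\end{theorem}

The proof occupies appendices~\ref{appB}--\ref{appE}. Since $l$ may grow arbitrarily faster than $N$, the whole-layer rate in Theorem~\ref{th2} exceeds $N/2$ for all sufficiently large $N$.

In the ordered phase, $\E\Sigma^l\le(\chi+o(1))^l$ in the same limit (appendix~\ref{appE}). The covariances therefore decay exponentially while the redundancy grows linearly. For $\chi\le1$, strict concavity gives $r(x)>0$ for every $x>0$, and
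\begin{equation}\label{small}
 r(x)=\frac{\Upsilon}{4}x^2+O(x^3),\qquad \Upsilon=\frac{\E Y^2}{(\E Y)^2}.
\end{equation}
This $\Upsilon$ is the constant that drives the dimensionality reduction in Ref.~\cite{Huang}, evaluated at the fixed point. It thus also sets the speed at which small fractions of the layer gain redundancy. For the parameters used there, $g=0.8$ and $\sigma_b=0.1$, numerical quadrature gives $\chi\approx0.58$ and $r(1)\approx0.55$ nats per neuron per layer.

In the chaotic phase, $\Phi$ has a unique zero $x_*$ in $(0,1)$. A recording of a fraction $0<x<x_*$ of the neurons shows a bounded redundancy per neuron, however deep the layer is. A recording of a fraction $x>x_*$ shows linear growth. Small groups therefore miss the growth entirely in this phase.

\textit{Summary.}---In a wide noiseless tanh network with Gaussian weights and biases, decorrelation does not amount to redundancy reduction. The redundancy of the layer increases with depth in both phases, and the Lyapunov spectrum determines the group sizes at which the increase is visible. These results leave the covariance calculations of Ref.~\cite{Huang} untouched and change their interpretation for the random network.

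The entropies used here refer to activities observed with unlimited precision. We have not treated noisy neurons, zero bias variance, or trained networks such as the deep belief networks of Ref.~\cite{Huang}. Equation~(\ref{incr}) supplies a baseline for the last case, since it gives the increase that learning must overcome before a layer reduces redundancy.

\appendix

\section{Derivation of the redundancy added by one layer}
\label{appA}

\textit{Conventions.} The letter $K$ denotes constants that depend only on $g,\sigma_b,\kappa$ and on any subscripts shown. We use
\begin{equation}\label{tanh}
 e^{-2|z|}\le\phi'(z)\le1,\qquad |(\ln\phi')'|\le2,\qquad|\phi''|\le1 .
\end{equation}
For two trajectories through the same network, $\eta_l$ is the difference of their activities and $d_l=|\eta_l|/\sqrt N$. Unless stated otherwise, they start from independent inputs $v$ and $v'$. Given $h^{l-1}=h$, the vector $z^l$ has law $\cN(0,q(h)I)$, where $q(h)=\sigma_b+g|h|^2/N$. We often use the following criterion, or its mirror image:
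\begin{equation}\label{crit}
 \E(X-a)_+\to0\ \text{ and }\ \liminf\E X\ge a\quad\Longrightarrow\quad X\to a\text{ in mean}.
\end{equation}

Each layer is almost surely a smooth embedding. A change of variables gives
\begin{equation}\label{cov}
 H^l=\frac N2\ln(2\pi e)-R^0+\sum_{j=1}^l\Big[\ln|\det W^j|+\sum_i\langle\ln\phi'(z^j_i)\rangle\Big],
\end{equation}
with $0\le R^0\le\frac N2\ln\kappa$. For $l\ge1$ we have $H^l-N\ln2\le H^l_S\le|S|\ln2$, so all these entropies are integrable. Moreover, $(\det W)^2$ is distributed as $(g/N)^N$ times a product of independent chi-square variables with $1,\dots,N$ degrees of freedom. Hence
\begin{equation}\label{det}
 N^{-1}\ln|\det W|\to\tfrac12\ln g-\tfrac12\quad\text{in mean.}
\end{equation}

\textit{Distances at fixed depth.} The input assumptions give $|v|^2/N\to1$ and $d_0^2\to2$ in $L^2$. Given layer $l$, the pairs $(z^{l+1}_i(v),z^{l+1}_i(v'))$ are independent and identically distributed Gaussian vectors. The law of large numbers and induction give, in mean,
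\begin{equation}\label{lln}
 q(h^l)\to q_{l+1},\qquad gd_l^2\to2\Delta_{l+1},\qquad
 g|h^l-\langle h^l\rangle|^2/N\to\Delta_{l+1}.
\end{equation}
The third limit follows from the second, since $|h^l(v)-\langle h^l\rangle|^2/N=\langle d_l^2\rangle_{v'}-\frac12\langle d_l^2\rangle_{v,v'}$.

We also need negative moments. Fix $k$, and write $d_{l+1}^2/d_l^2=N^{-1}\sum_iT_i^2$, where the $T_i$ are conditionally independent copies of $T=(\phi(z)-\phi(z'))/d_l$. For $N\ge4k$, the arithmetic-geometric mean inequality and Jensen's inequality give
\[
 \E\big[(d_{l+1}/d_l)^{-2k}\,\big|\,\text{layer }l\big]\le(\E|T|^{-2k/N})^N\le(\E|T|^{-1/2})^{4k}.
\]
Here $|T|\ge e^{-2|z|-2|z'|}|z-z'|/d_l$ and $(z-z')/d_l\sim\cN(0,g)$. H\"older's inequality gives $\E|T|^{-1/2}\le Ke^{K(q+q')}$, where $q,q'$ are the variances of $z,z'$. These variances are bounded for $l\ge1$. For $l=0$, the mean of $d_0^{-2k}e^{K_k(|v|^2+|v'|^2)/N}$ is bounded for large $N$, by the Cauchy--Schwarz inequality and comparison with chi-square variables. Thus $\E d_l^{-2k}$ is bounded for large $N$, and $d_l^{-k}$ is uniformly integrable.

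\textit{Entropy of a fixed group.} We use an entropic version of the Gaussian limit for random projections~\cite{DF}. Let $|S|=k$ and $\Delta=\Delta_{l+1}$. Let $p$ be the density of $z_S^{l+1}-\langle z_S^{l+1}\rangle$ in a given network, and let $p_0$ be the density of $\cN(0,\Delta I_k)$. Plancherel's identity, averaged over $W^{l+1}$, gives
\[
 (2\pi)^{k/2}\,\E\|p-p_0\|_2^2=\E\Big[(gd_l^2)^{-k/2}-2\big(g|h^l-\langle h^l\rangle|^2/N+\Delta\big)^{-k/2}+(2\Delta)^{-k/2}\Big].
\]
This tends to zero by Eq.~(\ref{lln}) and uniform integrability. For $\epsilon>0$, the inequalities $\ln p\le\ln(p_0+\epsilon)+|p-p_0|/\epsilon$ and $0\le\ln(1+p_0/\epsilon)\le p_0/\epsilon$ imply
\[
 \int p\ln p\le\int p_0\ln(p_0+\epsilon)+\epsilon^{-1}\|p-p_0\|_2\,(\|p\|_2+\|p_0\|_2).
\]
Letting $N\to\infty$ and then $\epsilon\to0$, we get $\E\big(\frac k2\ln(2\pi e\Delta)-H(z_S^{l+1})\big)_+\to0$. Gaussian variables maximize entropy at given variance, so also $\E H(z_S^{l+1})\le\frac k2\ln(\pi e g\,\E d_l^2)$. By Eq.~(\ref{crit}),
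\begin{equation}\label{marg}
 H(z_S^{l+1})\to\tfrac k2\ln(2\pi e\Delta_{l+1})\quad\text{in mean.}
\end{equation}

\textit{Proof of Theorem~\ref{th1}.} Redundancy is unchanged by invertible transformations of single coordinates, so it can be computed from the pre-activations. Equation~(\ref{marg}) then gives $R^{l+1}_S\to0$. For $l\ge1$,
\[
 R^{l+1}-R^l=\sum_i\big[H(z^{l+1}_i)-H(z^l_i)-\langle\ln\phi'(z_i^l)\rangle\big]-\ln|\det W^{l+1}| .
\]
Exchangeability of the neurons, Eqs.~(\ref{det})--(\ref{marg}) and the law of large numbers give Eq.~(\ref{incr}). For $l=0$, the bracket is replaced by $H(z_i^1)-\frac12\ln(2\pi e)$, and the limit is $1/2$.

For each $\mu$, the variable $\phi(\mu+\sqrt{\Delta_l}Z)$ is not Gaussian. Comparing its entropy with the Gaussian maximum gives
\[
 \ln\Delta_l+2\E_Z\ln\phi'(\mu+\sqrt{\Delta_l}Z)<\ln\mathrm{Var}_Z\,\phi(\mu+\sqrt{\Delta_l}Z).
\]
Averaging over $\mu$ and applying Jensen's inequality gives $\nu_l>0$.

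\section{Statistics along a single trajectory}
\label{appB}

After the first layer, every trajectory lies in the cube $\cC=[-1,1]^N$, on which $\sigma_b\le q(h)\le\sigma_b+g$. Let $F_n$ be the composition of $n$ fresh layers, and let $A_n(y)$ be its Jacobian at $y\in\cC$. For a matrix $A$ with singular values $s_1\ge\dots\ge s_N$, put $V_m(A)=s_1\cdots s_m$ and $V_0(A)=1$.

\textit{Fixed width.} The laws $\cN(0,qI)$ with $\sigma_b\le q\le\sigma_b+g$ have a common component. By Doeblin's theorem, the chain $h^j$ has a unique stationary law, which is ergodic and is approached in total variation uniformly in the starting point. By Eq.~(\ref{tanh}), $\E\ln^+\|J^{\pm1}\|\le K_N$ for every starting point in $\cC$.

For a stationary ergodic sequence of invertible matrices with this integrability, $n^{-1}\ln V_m(J^n\cdots J^1)$ converges almost surely and in mean to a constant~\cite{Kingman}. This constant defines $\Lambda_m$. Removing the first $j$ layers changes $\ln V_m$ by at most $K_Nj$ in mean, and the mean of $n^{-1}|\ln V_m(A_n(y))|$ is bounded uniformly in $y$ and $n$. Letting $n\to\infty$ and then $j\to\infty$, we obtain
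\begin{equation}\label{unif}
 \sup_{y\in\cC}\E\big|\ln V_m(A_n(y))-n\Lambda_m\big|=o(n).
\end{equation}

\textit{Large width.} The map $q_l\mapsto q_{l+1}$ in Eq.~(\ref{rec}) is continuous and increasing, and it preserves $[\sigma_b,\sigma_b+g]$. The ratio $q_{l+1}/q_l$ is strictly decreasing in $q_l$. The map therefore has a unique fixed point $q_*$, and its iterates converge to $q_*$ uniformly on this interval.

Let $\delta(z)$ be the Wasserstein-1 distance between the empirical law of the coordinates of $z$ and $\cN(0,q_*)$. The law of large numbers, applied to finitely many layers, gives numbers $c_j\to0$ such that, for each fixed $j$,
\begin{equation}\label{cj}
 \sup_{h^0\in\cC}\E\big(\delta(z^j)-c_j\big)_+\to0\qquad(N\to\infty).
\end{equation}
Put $\delta_j=\sup_{h^0\in\cC}\E\delta(z^j)$. It is at most $K$, and it is nonincreasing in $j$ by the Markov property. Hence
\begin{equation}\label{ces}
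 \frac1n\sum_{j=1}^n\delta_j\to0\qquad\text{as }\min\{n,N\}\to\infty .
\end{equation}
Since $\delta(z)\le\sqrt{q_*}+|z|/\sqrt N$, each exponential moment of $\delta(z^j)$, given any $h^{j-1}\in\cC$, is bounded uniformly in $N$.

Write $\ell(t)=\E\ln(1+tY)$. The function $\ln(1+tg\phi'(\cdot)^2)$ is $4$-Lipschitz for every $t>0$. Thus
\begin{equation}\label{lip}
 \Big|\sum_i\ln\big(1+tg\phi'(z_i)^2\big)-N\ell(t)\Big|\le4N\delta(z)\qquad\text{for all }t>0 .
\end{equation}

\textit{Properties of $\Phi$.} The infimum in Eq.~(\ref{Phi}) is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. Its endpoint values are $0$ and $\E\ln Y$. For $0<x<1$, the minimizing $t$ satisfies
\[
 x=\E\frac{tY}{1+tY},\qquad 2\Phi'(x)=\ln\frac xt=\ln\E\frac{Y}{1+tY}.
\]
As $x$ increases, so does $t$. Therefore $\Phi$ is strictly concave, and $2\Phi'(x)=\ln\chi-\Upsilon x+O(x^2)$. This gives Eq.~(\ref{small}).

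Jensen's inequality gives $\E\ln Y<\ln\chi$. The Gaussian entropy bound for $\phi(\sqrt{q_*}Z)$ gives $\E\ln Y\le\ln[(q_*-\sigma_b)/q_*]<0$. These two inequalities prove Eq.~(\ref{whole}).

\textit{The whole layer.} Equations~(\ref{cov}) and~(\ref{unif}) give $\E H^l/l\to\Lambda_N$ at fixed width, and $\Lambda_N\le0$ because $H^l\le N\ln2$. In the joint limit, Eqs.~(\ref{cov}), (\ref{det}) and~(\ref{ces}) give $\E H^l/(Nl)\to\Phi(1)$.

\section{Upper bound on the entropy of a group}
\label{appC}

Let $|S|=k$. When the claimed limit is zero, the bound $H^l_S\le k\ln2$ suffices. For the other case we adapt the argument behind Ruelle's entropy inequality~\cite{Ruelle78}, using a resolution that shrinks with depth. Fix $n\ge1$ and $\beta\le0$, and put
\[
 \Psi_n(y)=\tfrac12\ln\det\big(I+e^{-2n\beta}A_n(y)A_n(y)^T\big).
\]
We show that, for every $\theta\ge0$ and $l\ge1$,
\begin{equation}\label{upper}
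 \E\big(H^l_S-l(k\beta+\theta)\big)_+\le\frac ln\Big[11N+\sup_{y\in\cC}\E\big(\Psi_n(y)-n\theta\big)_+\Big]+K_{n,\beta}N .
\end{equation}

\textit{Linearization.} Start two trajectories at $y,\,y+\eta_0\in\cC$. Given layer $j$, the coordinates of $W^{j+1}\eta_j$ are independent with law $\cN(0,gd_j^2)$, so
\begin{equation}\label{four}
 \E d_{j+1}^2\le g\,\E d_j^2,\qquad \E d_{j+1}^4\le3g^2\,\E d_j^4 .
\end{equation}
The remainder $\varrho_j=\eta_j-A_j(y)\eta_0$ satisfies $\varrho_{j+1}=J^{j+1}\varrho_j+\zeta$, with $|\zeta_i|\le\frac12[W^{j+1}\eta_j]_i^2$. Also $\E|J^{j+1}\varrho_j|^2\le g\E|\varrho_j|^2$. Induction gives $\E|\varrho_n|^2\le K^nNd_0^4$. Choose $\epsilon_0\le1/2$, independently of $N$, so that $K^n\epsilon_0^2e^{-2n\beta}\le1$.

\textit{Quantization.} Choose $j_0\in\{1,\dots,n\}$ with $l-j_0$ divisible by $n$. Let $\hat h^j$ be $h^j$ rounded toward zero on the lattice of spacing $\epsilon_0e^{(j-j_0)\beta}$. Consider a block of layers from $j$ to $j+n$, with spacings $\epsilon$ and $\epsilon'=\epsilon e^{n\beta}$ at its ends.

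Fix the network, and condition on $\hat h^j=y$. Let $X$ be $\hat h^{j+n}$ plus an independent uniform variable on $[0,\epsilon']^N$. The discrete entropy of $\hat h^{j+n}$ equals $H(X)-N\ln\epsilon'$. Moreover,
\[
 X-F_n(y)=A_n(y)\eta_0+\varrho_n+\zeta',\qquad|\eta_0|^2\le N\epsilon^2,\quad|\zeta'|^2\le4N\epsilon'^2 .
\]
Bound $H(X)$ by its cross entropy with the Gaussian law of mean $F_n(y)$ and covariance $\Omega=\epsilon^2A_nA_n^T+\epsilon'^2I$. Since $\|\Omega^{-1/2}A_n\|\le1/\epsilon$ and $\|\Omega^{-1/2}\|\le1/\epsilon'$, averaging over $y$ gives
\[
 H(\hat h^{j+n}\,|\,\hat h^j)\le\langle\Psi_n(\hat h^j)\rangle+9N+2\langle|\varrho_n|^2\rangle/\epsilon'^2 .
\]
The weights of the block are independent of $h^j$, so the last term has mean at most $2N$.

Sum these bounds by the chain rule. At the two ends, use $H(\hat h^{j_0})\le N\ln(3/\epsilon_0)$ and $H^l_S\le H(\hat h^l)+k(l-j_0)\beta$. The latter holds because every rounding cell at layer $l$ has sides at most $e^{(l-j_0)\beta}$. This proves Eq.~(\ref{upper}).

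\textit{Fixed width.} If $\Lambda_k<0$, take $\beta=\gamma_k<0$ and
\[
 \theta=\max_{0\le m\le N}(\Lambda_m-m\beta)=\Lambda_k-k\beta .
\]
We have $\Psi_n\le N+\max_m[\ln V_m(A_n)-mn\beta]$. By Eq.~(\ref{unif}), the bracket in Eq.~(\ref{upper}) is $o(n)$. Letting $l\to\infty$ and then $n\to\infty$ gives $\E(H^l_S/l-\Lambda_k)_+\to0$.

\textit{Large width.} In each $W^j$, resample the action on the direction of $h^{j-1}$, and call the result $\tilde W^j$. These matrices are independent, have the original law, and are independent of the trajectory $(z^j)$. Let $\tilde A_n$ and $\tilde\Psi_n$ be formed from them and the original slopes $\phi'(z^j)$. The matrix $A_n-\tilde A_n$ has rank at most $n$. Interlacing of singular values gives
\[
 \Psi_n\le\tilde\Psi_n+\tfrac n2\ln\big(1+e^{-2n\beta}\|A_n\|^2\big),
\]
and the last term has mean at most $K_{n,\beta}$.

The $m\times m$ minors of $\tilde W^j$ are uncorrelated and have second moment $m!(g/N)^m$. Let $e_m(z)$ be the $m$th elementary symmetric polynomial in the numbers $g\phi'(z_i)^2$. The Cauchy--Binet formula gives
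\[
 \E\big[e^{2\tilde\Psi_n}\,\big|\,z^1,\dots,z^n\big]=\sum_{m=0}^N\binom Nm e^{-2nm\beta}\prod_{j=1}^n\frac{m!}{N^m}\,e_m(z^j).
\]
For all $t>0$ we have $e_m(z)\le t^{-m}\prod_i(1+tg\phi'(z_i)^2)$. Equation~(\ref{lip}) and Stirling's formula therefore give
\[
 m!\,N^{-m}e_m(z)\le e\sqrt N\,\exp\big[2N\Phi(m/N)+4N\delta(z)\big].
\]
Take $\theta=N\theta_\beta$, with $\theta_\beta=\max_{0\le x'\le1}[\Phi(x')-\beta x']$. Using $\ln^+t\le t$ conditionally on the trajectory, we obtain
\[
 \sup_{y\in\cC}\E\big(\Psi_n(y)-nN\theta_\beta\big)_+\le N+2N\sum_{j=1}^n\delta_j+K_{n,\beta}\ln(2N).
\]
Insert this in Eq.~(\ref{upper}), let $N,l\to\infty$, and then let $n\to\infty$. By Eq.~(\ref{ces}),
\[
 \E\big(H^l_S/(Nl)-x\beta-\theta_\beta\big)_+\to0 .
\]
If $\Phi(x)<0$ and $x<1$, the choice $\beta=\Phi'(x)<0$ gives $x\beta+\theta_\beta=\Phi(x)$. If $x=1$, then $\beta+\theta_\beta\to\Phi(1)$ as $\beta\to-\infty$. This is the required upper bound.

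\section{Lower bound on the entropy of a group}
\label{appD}

By Eq.~(\ref{crit}), it remains to bound $\E H^l_S$ from below. Appendix~\ref{appB} covers $k=N$, so let $1\le k<N$.

\textit{Reduction to a potential.} Let $h,\,h+\eta\in\cC$. Conditionally on $z=Wh+b$, Gaussian regression gives
\begin{equation}\label{cond}
 W\eta\sim\cN\big(az,\|\eta\|_h^2I\big),\qquad a=\frac{g\,h\cdot\eta}{Nq(h)},\qquad
 \|\eta\|_h^2=\frac gN\eta^TG_h\eta,\qquad G_h=I-\frac{g\,hh^T}{Nq(h)}.
\end{equation}
The matrix $G_h$ has one eigenvalue $\sigma_b/q(h)$, and its other eigenvalues equal $1$. Since $\sigma_b>0$, the norm $\|\eta\|_h$ is comparable to $|\eta|/\sqrt N$ uniformly in $N$. Also $\det G_h\ge1/K$, $|a|\le K\|\eta\|_h$ and $\|\eta\|_h\le2\sqrt g$.

Let $\cG_j$ be the $\sigma$-field generated by $v$ and the first $j$ layers. For $j\ge1$, define
\[
 U_j=\big\langle\|\eta_j\|_{h^j(v)}^{-k}\big\rangle_{v'} .
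\]
We use this potential as in the proof of the projection theorem~\cite{Mattila}. Let $p$ be the density of $z^{l+1}_S$ in a given network. Almost surely, $p(z_S^{l+1}(v))$ is the limit, as $\epsilon\to0$, of the $v'$-probability that $|[W^{l+1}\eta_l]_S|\le\epsilon$, divided by the volume of the $k$-dimensional ball of radius $\epsilon$. Given $\eta_l$, the density of $[W^{l+1}\eta_l]_S$ is at most $(2\pi gd_l^2)^{-k/2}$. Fatou's lemma gives $\E[p(z^{l+1}_S(v))\,|\,\cG_l]\le U_l$. Jensen's inequality and Eq.~(\ref{tanh}) then give
\begin{equation}\label{proj}
 \E H^{l+1}_S\ge-\E\ln(1+U_l)-Kk .
\end{equation}

By Eq.~(\ref{tanh}), the density of $h^1$ is bounded by
\[
 P=\kappa^{N/2}|\det W^1|^{-1}\exp\big(2\kappa N\|W^1\|^2+2\sqrt N|b^1|\big).
\]
Integrating separately over $d_1\le1$ and $d_1>1$ gives $U_1\le K^k[1+P(2\pi e)^{N/2}N/(N-k)]$. Hence
\begin{equation}\label{init}
 \E\ln(1+U_1)\le KN .
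\end{equation}

\textit{A one-neuron estimate.} There is a finite nondecreasing function $\omega\ge0$, with $\omega(0+)=0$, such that for all real $z,y$ and all $\tau,u>0$,
\begin{equation}\label{one}
 \E\,e^{-\tau[\phi(z+uZ)-y]^2/2}\le e^{\omega(u)}\big(1+\tau u^2\phi'(z)^2\big)^{-1/2}.
\end{equation}
To see this, put $f(t)=[\phi(z+ut)-\phi(z)]/(u\phi'(z))$. Then $f(0)=0$ and $e^{-2u|t|}\le f'(t)\le e^{2u|t|}$. The density $p$ of $f(Z)$ satisfies $p(f(t))=p_0(t)/f'(t)\le p_0(t)e^{2u|t|}$, where $p_0$ is the standard normal density. It follows that $\varepsilon(u)=\sup_z(\|p-p_0\|_1+\|p-p_0\|_\infty)$ is bounded on bounded sets and tends to zero with $u$. With $\lambda=\tau u^2\phi'(z)^2$, the left side of Eq.~(\ref{one}) is at most
\[
 (1+\lambda)^{-1/2}+\varepsilon(u)\min\{1,\sqrt{2\pi/\lambda}\}\le(1+3\varepsilon(u))(1+\lambda)^{-1/2}.
\]

\textit{Large width.} Condition on $\cG_j$, $v'$ and $z=z^{j+1}(v)$. Put $u=\|\eta_j\|_{h^j}$, $u'=\|\eta_{j+1}\|_{h^{j+1}}$ and $G=G_{h^{j+1}}$. By Eq.~(\ref{cond}), the vector $X=\eta_{j+1}$ has independent coordinates $\phi((1+a)z_i+uZ_i)-\phi(z_i)$. The Gamma integral gives
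\[
 \Big(\frac{u}{u'}\Big)^{k}=\frac{(N/2)^{k/2}}{\Gamma(k/2)}\int_0^\infty t^{k/2}\,e^{-\tau X^TGX/2}\,\frac{dt}t,\qquad\tau=\frac{gt}{u^2}.
\]
Convolution of Gaussian densities gives
\[
 e^{-\tau X^TGX/2}=(\det G)^{-1/2}\,\E_y\,e^{-\tau|X-y|^2/2},\qquad y\sim\cN\big(0,(G^{-1}-I)/\tau\big).
\]
For each $y$, the average over $X$ now factorizes. Apply Eq.~(\ref{one}) to every coordinate, and then apply Eq.~(\ref{lip}) to the vector $(1+a)z$. We have $\delta((1+a)z)\le K\delta(z)+Ku$. After absorbing $Ku$ into $\omega(u)$, we find that the conditional mean of $u'^{-k}$ is at most
\begin{equation}\label{step}
 u^{-k}\,I_{N,k}\,e^{N\omega(u)+KN\delta(z)},\qquad
 I_{N,k}=K\frac{(N/2)^{k/2}}{\Gamma(k/2)}\int_0^\infty t^{k/2}e^{-N\ell(t)/2}\,\frac{dt}t .
\end{equation}

To estimate $I_{N,k}$, separate the factor $t^{1/4}e^{-\ell(t)/2}$. It is integrable against $dt/t$, because $\ell(t)\ge\max\{0,\ln t+\E\ln Y\}$. The remaining factor is at most $\exp\{-\frac{N-1}2\inf_t[\ell(t)-x'\ln t]\}$, where $x'=(k-\frac12)/(N-1)\in(0,1)$. Stirling's formula gives
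\begin{equation}\label{lap}
 \limsup N^{-1}\ln I_{N,k}\le-\Phi(x).
\end{equation}

Fix $\epsilon\in(0,1)$, and put $M=\epsilon^{-N}e^{N\omega(2\sqrt g)}$. Average Eq.~(\ref{step}) over $v'$, treating $u\le\epsilon$ and $u>\epsilon$ separately. This gives
\begin{equation}\label{drift}
 \E[U_{j+1}\,|\,\cG_j,z^{j+1}]\le\xi_{j+1}^N(U_j+M),\qquad
 \xi_{j+1}=I_{N,k}^{1/N}e^{\omega(\epsilon)+K\delta(z^{j+1})}.
\end{equation}
By Jensen's inequality,
\[
 \E\ln(M+U_{j+1})\le\E\ln(M+U_j)+\ln2+N\E\ln^+\xi_{j+1}.
\]
Sum over $j$, using $\E\delta(z^{j+1})\le\delta_j$ and Eqs.~(\ref{ces}), (\ref{init}) and~(\ref{lap}). The result is
\[
 \limsup\frac{\E\ln(1+U_l)}{Nl}\le\max\{0,-\Phi(x)\}+\omega(\epsilon).
\]
Let $\epsilon\to0$ and use Eq.~(\ref{proj}). Together with appendix~\ref{appC}, this proves the first limit in Eq.~(\ref{wide}).

Suppose now that $\Phi(x)>0$, and fix $\epsilon$ with $\omega(\epsilon)<\Phi(x)$. By Eqs.~(\ref{cj}) and~(\ref{lap}) and the exponential moments of $\delta$, there is an $n$ such that $\E[\xi_{j+1}\cdots\xi_{j+n}\,|\,\cG_j]\le1/2$ for all $j\ge1$ and all large $N$. Put $X_j=U_j^{1/N}$. Equation~(\ref{drift}) and concavity give
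\[
 \E[X_{j+1}\,|\,\cG_j,z^{j+1}]\le\xi_{j+1}(X_j+M^{1/N}).
\]
Since $(z^j)$ is a Markov chain with respect to $(\cG_j)$, iteration gives $\E[X_{j+n}\,|\,\cG_j]\le X_j/2+K_x$. Hence $\E[X_l\,|\,\cG_1]\le K_x(X_1+1)$ for all $l$. Jensen's inequality and Eq.~(\ref{init}) yield $\E\ln(1+U_l)\le K_xN$. Finally, $R^l_S\le k\ln2-H^l_S$, so Eq.~(\ref{proj}) proves the boundedness assertion of Theorem~\ref{th3}.

\textit{Fixed width.} Here we may replace $\|\eta\|_h$ by $|\eta|$ in the definition of $U_j$, which changes Eq.~(\ref{proj}) by a constant. Consider the block $F_n$ of layers $j+1,\dots,j+n$. There is an $L\ge1$, depending only on the parameters of this block, such that for all $y,\,y+\eta\in\cC$,
\[
 \|A_n(y)^{\pm1}\|\le L,\qquad|F_n(y+\eta)-F_n(y)|\ge|\eta|/L,\qquad|F_n(y+\eta)-F_n(y)-A_n(y)\eta|\le L|\eta|^2 .
\]
By Eq.~(\ref{tanh}), we can take $L$ to be a polynomial in the quantities $\|W^{\pm1}\|$ and $e^{2\sqrt N\|W\|+2|b|}$ of these layers. Thus $L$ has a finite moment of some positive order. Since $U_{j+n}\le L^kU_j$, every $\E\ln(1+U_j)$ is finite.

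Put $A=A_n(h^j(v))$ and $T=\langle|A\eta_j|^{-k}\rangle_{v'}/U_j$, so that $|\ln T|\le k\ln L$. Choose $L_0\ge1$ with $\E[\ln L;\,L>L_0]\le1$. On the event $L\le L_0$, we have $|\eta_{j+n}|\ge|A\eta_j|/2$ if $|\eta_j|\le1/(2L_0^2)$, and $|\eta_{j+n}|\ge1/(2L_0^3)$ otherwise. Consequently
\begin{equation}\label{aff}
 U_{j+n}\le T'U_j+M,\qquad M=(2L_0^3)^k,
\end{equation}
where $T'=2^kT$ if $L\le L_0$ and $T'=L^k$ otherwise.

Write $A=BW^{j+1}$, and let $s_i$ be the singular values of $B$. Given $\cG_j$ and $z^{j+1}$, the matrices $B$ and $W^{j+1}$ are independent. The next estimate is a Gaussian form of Falconer's singular value bound~\cite{Falconer}. A nonzero mean only lowers $\E e^{-\tau|X|^2}$ for a Gaussian vector $X$. Equation~(\ref{cond}) and the Gamma integral therefore give
\[
 \E[T\,|\,\cG_j,z^{j+1},B]\le K_N\int_0^\infty\frac{t^{k/2}}{\prod_i(1+ts_i^2)^{1/2}}\frac{dt}t\le K_N\,\frac{4+2\ln(s_k/s_{k+1})}{V_k(B)} .
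\]
For the last step, bound the integrand by $t^{(k-m)/2}/V_m(B)$. Use $m=k-1$, $k$ and $k+1$, in that order, on the three intervals separated by $s_k^{-2}$ and $s_{k+1}^{-2}$.

The conditional mean of $\ln(s_k/s_{k+1})$ given $\cG_j$ is at most $K_Nn$, and $V_k(A)\le V_k(B)\|W^{j+1}\|^k$. Using $\ln^+t\le t$, Eq.~(\ref{unif}) and the choice of $L_0$, we get
\begin{equation}\label{Tp}
 \E\big[(\ln T'+n\Lambda_k)_+\,\big|\,\cG_j\big]=o(n),
\end{equation}
uniformly in $j$ and in the past. Equation~(\ref{aff}) implies $M+U_{j+n}\le2\max\{1,T'\}(M+U_j)$. Summing logarithms over blocks and then letting $n\to\infty$ gives
\[
 \limsup_{l\to\infty}l^{-1}\E\ln(1+U_l)\le\max\{0,-\Lambda_k\}.
\]
With Eq.~(\ref{proj}) and appendix~\ref{appC}, this proves Eq.~(\ref{law}).

If $\Lambda_k>0$, Eq.~(\ref{Tp}) lets us fix $n$ with $\E[\ln T'\,|\,\cG_j]\le-1$. Since $|\ln T'|\le k\ln(2L)$, Taylor expansion gives $\E[T'^\alpha\,|\,\cG_j]\le1-\alpha/2$ for some small $\alpha\in(0,1)$. By Eq.~(\ref{aff}), $\E[U_{j+mn}^\alpha\,|\,\cG_j]\le U_j^\alpha+2M^\alpha/\alpha$ for all $m$. Apply this for $j=1,\dots,n$, together with $\ln(1+U)\le\alpha^{-1}\ln(1+U^\alpha)$ and Jensen's inequality. It follows that $\sup_l\E\ln(1+U_l)<\infty$, and hence $\sup_l\E R^l_S<\infty$. This completes the proof of Theorem~\ref{th2}.

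\section{The entropy of one neuron in a deep and wide network}
\label{appE}

The second limit in Eq.~(\ref{wide}) needs an error of order $o(l)$, whereas the preceding estimates allow $o(Nl)$.

For the lower bound, subadditivity of entropy and exchangeability give $\E H^l_{\{1\}}\ge\E H^l_S/|S|$. Take $|S|=\lceil xN\rceil$ with $x>0$. Then $\liminf\E H^l_{\{1\}}/l\ge\min\{0,\Phi(x)/x\}$, and the right side tends to $\min\{0,\frac12\ln\chi\}$ as $x\to0$.

For the upper bound we estimate the variance. The function $\chi(q)=g\E\phi'(\sqrt qZ)^2$ is continuous and decreasing. If $z,z'$ are centered and jointly Gaussian, both with variance at least $q$, then
\begin{equation}\label{contr}
 g\,\E[\phi(z)-\phi(z')]^2\le\chi(q)\,\E(z-z')^2 .
\end{equation}
To prove this, follow the segment $z_t=z+t(z'-z)$. Its variance is convex in $t$, so it falls below $q$ on at most one interval. Outside this interval,
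\[
 g\,\E[\phi'(z_t)^2(z'-z)^2]\le\chi(q)\,\E(z'-z)^2,
\]
by Chebyshev's association inequality, because $\phi'(z_t)^2$ decreases and $\E[(z'-z)^2\,|\,z_t]$ increases with $|z_t|$. The two ends of the interval have variance exactly $q$. For them Eq.~(\ref{contr}) follows from the Hermite expansion of $\phi$ and the inequality $1-c^m\le m(1-c)$ for $|c|\le1$. The triangle inequality in $L^2$ combines the three pieces.

For two trajectories starting at distinct points of $\cC$, Eq.~(\ref{contr}) bounds the conditional mean of $d_{j+1}^2$ by $\chi(q)d_j^2$, where $q$ is the smaller of their two values $q(h^j)$. Fix $\epsilon>0$. We have $|q(h^j)-q_*|\le2g\delta(z^j)$. By Eq.~(\ref{cj}), for each sufficiently large $j$, the probability that $\chi(q)>\chi+\epsilon$ tends to zero as $N\to\infty$, uniformly in the starting points. By Eq.~(\ref{four}) and the Cauchy--Schwarz inequality, this event contributes $o(1)\,d_0^2$ to $\E d_{j+1}^2$.

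Hence there is an $n$ such that $\E d_n^2\le(\chi+2\epsilon)^nd_0^2$ for all starting points and all large $N$. Iterating over blocks gives, in the joint limit,
\[
 \E C^l_{11}=\tfrac12\E d_l^2\le(\chi+o(1))^l .
\]
Since $(C^l_{ij})^2\le C^l_{ii}C^l_{jj}\le C^l_{ii}$, the same bound holds for $\E\Sigma^l$.

Finally, $H^l_{\{1\}}\le\min\{\ln2,\frac12\ln(2\pi eC^l_{11})\}$ and $\E\ln^+(C^l_{11}/\E C^l_{11})\le1$. Therefore
\[
 \E\big(H^l_{\{1\}}/l-\min\{0,\tfrac12\ln\chi\}\big)_+\to0 .
\]
Equation~(\ref{crit}) gives the second limit in Eq.~(\ref{wide}), and exchangeability gives Eq.~(\ref{profile}). This completes the proof of Theorem~\ref{th3}.

\begin{thebibliography}{99}
\bibitem{Barlow} H. B. Barlow, in \emph{Sensory Communication}, edited by W. A. Rosenblith (MIT Press, 1961), p.~217; Neural Comput. \textbf{1}, 295 (1989).
\bibitem{Watanabe} S. Watanabe, IBM J. Res. Dev. \textbf{4}, 66 (1960).
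\bibitem{Huang} H. Huang, \emph{Mechanisms of dimensionality reduction and decorrelation in deep neural networks}, Phys. Rev. E \textbf{98}, 062313 (2018), arXiv:1710.01467.
\bibitem{ZhouHuang} J. Zhou and H. Huang, \emph{Weakly-correlated synapses promote dimension reduction in deep neural networks}, arXiv:2006.11569.
\bibitem{Schneidman} E. Schneidman, M. J. Berry, R. Segev, and W. Bialek, Nature \textbf{440}, 1007 (2006).
\bibitem{Bell} A. J. Bell and T. J. Sejnowski, Neural Comput. \textbf{7}, 1129 (1995).
\bibitem{Ruelle96} D. Ruelle, J. Stat. Phys. \textbf{85}, 1 (1996).
\bibitem{Gabrie} M. Gabri\'e, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala, and L. Zdeborov\'a, \emph{Entropy and mutual information in models of deep neural networks}, arXiv:1805.09785.
\bibitem{Bianchi} C. T. Asplund and D. Berenstein, Ann. Phys. \textbf{366}, 113 (2016); E. Bianchi, L. Hackl, and N. Yokomizo, J. High Energy Phys. \textbf{03} (2018) 025.
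\bibitem{KY} J. L. Kaplan and J. A. Yorke, Lecture Notes in Math. \textbf{730}, 204 (1979).
\bibitem{LY} F. Ledrappier and L.-S. Young, Commun. Math. Phys. \textbf{117}, 529 (1988).
\bibitem{Feng} R. Feng, K. Zheng, Y. Huang, D. Zhao, M. Jordan, and Z.-J. Zha, \emph{Rank diminishing in deep neural networks}, arXiv:2206.06072.
\bibitem{Engelken} R. Engelken, F. Wolf, and L. F. Abbott, Phys. Rev. Research \textbf{5}, 043044 (2023).
\bibitem{Clark} D. G. Clark, \emph{Lyapunov spectrum of random neural networks}, arXiv:2610.12426.
\bibitem{Poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli, \emph{Exponential expressivity in deep neural networks through transient chaos}, arXiv:1606.05340.
\bibitem{Caesar} A. Caesar, \emph{Finite-width shift of the edge of chaos in deep neural networks}, arXiv:2611.06582.
\bibitem{Newman} C. M. Newman, Commun. Math. Phys. \textbf{103}, 121 (1986).
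\bibitem{DF} P. Diaconis and D. Freedman, Ann. Statist. \textbf{12}, 793 (1984).
\bibitem{Kingman} J. F. C. Kingman, Ann. Probab. \textbf{1}, 883 (1973).
\bibitem{Ruelle78} D. Ruelle, Bol. Soc. Bras. Mat. \textbf{9}, 83 (1978).
\bibitem{Mattila} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces} (Cambridge University Press, 1995), Chap.~9.
\bibitem{Falconer} K. J. Falconer, Math. Proc. Cambridge Philos. Soc. \textbf{103}, 339 (1988).
\end{thebibliography}

\end{document}
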